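# The Cost of Synchronization under Imperfect Sensing: An Inverse Ackermann Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ secondary users that coordinate over a licensed control channel. The channel state is i.i.d. over time, common to all users, and sensed with errors, so a sender cannot be sure that its packet got through. There are no free acknowledgements, and every slot that a user spends sending or listening costs one unit. We determine the order of the least expected cost of agreeing on one user's bit with error probability $\eta$. On every fixed connected network it is $\Theta(\lambda_\omega(1/\eta))$, where $\omega$ is the clique number and $\lambda_2=\log^*$, $\lambda_3=\log^{**},\dots$ is the inverse Ackermann hierarchy. The leading constant is determined within a factor $1+2/\omega$. The minimum over all networks is $\Theta(\alpha(1/\eta))$, where $\alpha$ is the inverse Ackermann function.

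The same functions govern decentralized bandit learning over this control channel when collisions are unobserved and the horizon $T$ is known. If only one user knows the means of $N\ge M+2$ Bernoulli data channels, the optimal regret of uniformly good policies is $\Theta(\lambda_\omega(T))$ at every instance with a unique best set of channels. If the means are user-dependent and unknown to all, with a unique best matching, then $O(\lambda_\omega(T))$ control slots suffice for logarithmic regret. This order is necessary whenever some user's best channel is not determined by its own means.

## I. INTRODUCTION

In a cognitive radio network, one radio often learns something that other radios must act on. Liu, Zhao and Krishnamachari [1] studied distributed learning under imperfect sensing, where a transmitter must pass each new channel ranking to its receiver. Control packets displace data, and they are lost when a busy channel is mistaken for an idle one. The two ends stay synchronized in [1] because every successful packet is followed by a free and error-free acknowledgement (ACK).

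We ask what synchronization costs when an ACK is a packet like any other, and when listening also takes a radio away from its data. A user that hears nothing cannot tell whether the others have finished or the primary network has blocked them. Leaving early risks an error, and staying wastes throughput. An ACK releases one user but puts its own sender in the same position. This is the Two Generals problem with a price on every slot.

We measure performance by the expected total number of slots that users spend on the control channel. Repetition achieves error probability $\eta$ at cost $O(\log(1/\eta))$. We show that the optimal order is $\log^*(1/\eta)$ for two users and $\log^{**}(1/\eta)$ for three users that hear one another. On an arbitrary connected network, the clique number gives the level of the inverse Ackermann hierarchy (Theorems 1 and 2). Thus, for small $\eta$, a larger group that hears itself can agree at a smaller *total* cost. The lower bound allows shared randomness and packets of any size, and it holds even if the users may jointly abort with any fixed probability below one. We then show that these orders are the optimal regret in one decentralized bandit problem (Theorem 3) and the optimal control overhead in another (Theorem 4).

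**Related Work.** Error-free agreement over a lossy link is impossible [2], [3], and message loss also prevents guaranteed termination [4]. The classical impossibility proof deletes the last delivered message repeatedly. Our lower bound starts from that idea and adds a recursion over the users that received the deleted message. Varghese and Lynch [5] showed that against adversarial losses the disagreement probability after $r$ rounds is of order $1/r$. For random losses, Fraigniaud, Patt-Shamir and Rajsbaum [6] study agreement in a fixed number of rounds, and Chu and Halpern [7] compare the expected costs of retransmission protocols.

Losses common to all listeners are the sender faults of [8], where the objective is time. Charging for both sending and listening is standard in work on energy complexity. There, Chang et al. [9] obtained $\log^*$ bounds and an inverse Ackermann upper bound for leader election, as functions of the network size. We know of no earlier determination of the optimal expected cost as a function of the error probability, even for two users. Our protocol uses sequence numbers in the manner of [10].

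In decentralized bandits [11], observed collisions can carry messages [12], and a bounded expected amount of communication then suffices for users with common means [13]. We take collisions to be unobserved, as in [14]. User-dependent means were studied in [15], [16]. The change of measure in Sec. VI follows Lai and Robbins [17].

**Notation.** Logarithms are to base 2, and $f^{(k)}$ is the $k$th iterate of $f$. For integers $k\ge0$ let $A_1(k)=2^k$ and $A_{m+1}(k)=A_m^{(k)}(1)$. Define
$$\lambda_m(x)=\min\{k\ge0:A_m(k)\ge x\},\qquad \alpha(x)=\min\{m\ge2:A_m(m)\ge x\}.$$
Induction on $m$ gives $A_m(2)=4$ and
$$A_m(k)\ge2^k,\qquad A_m(k+1)\ge2A_m(k),\qquad A_{m+1}(k)\ge A_m(k).\tag{1}$$
From $A_{m+1}(k+1)=A_m(A_{m+1}(k))$ we get
$$\lambda_{m+1}(x)=1+\lambda_{m+1}(\lambda_m(x))\ \ (x>1),\qquad \lambda_m(2^x)\le\lambda_m(x)+1\ \ (m\ge2).\tag{2}$$

## II. NETWORK MODEL

There are $M\ge2$ users with a common slot clock. A known connected undirected graph $G$ specifies who can hear whom. Its clique number is $\omega\ge2$.

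Control packets use channel 0. Its state $S_0(t)$ is 1 (idle) with known probability $\theta_0\in(0,1)$ and 0 (busy) otherwise, independently over slots. A detector reports an idle channel as busy with probability $\epsilon\in[0,1/2)$, and a busy channel as idle with probability $\delta\in(0,1/2)$. Both are known. Given the states, all detector outputs are independent.

In each slot a user chooses to *send*, to *listen*, or to stay off channel 0. A user that sends or listens is *active* and sees its detector output. A sender transmits only if that output is "idle". The transmission succeeds if the channel is idle and no other user has chosen to send. Every listening neighbor of the sender then receives the packet. In all other cases a listener receives nothing and is not told why. A lone sender thus succeeds with probability
$$p=(1-\epsilon)\theta_0 .$$
There is no other feedback. Users may have private and shared random coins.

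## III. PROBLEM FORMULATION

User 1 holds a bit $b$, for example whether to adopt a new channel assignment. A protocol runs for any finite number of slots, after which each user outputs a bit. It is an *$(\eta,\gamma)$-protocol* if:

- when $b=0$, all outputs are 0 with probability at least $1-\eta$;
- when $b=1$, the outputs are all equal with probability at least $1-\eta$, and all 1 with probability at least $\gamma$.

The case $\gamma=1-\eta$ is reliable broadcast. Smaller values of $\gamma$ allow the users to abort together.

Let $C$ be the number of pairs (user, slot) in which the user is active. The *synchronization cost* $c_G(\eta,\gamma)$ is the infimum of $\max_b\mathbb E_b[C]$ over all $(\eta,\gamma)$-protocols.

## IV. OPTIMAL ORDER OF THE SYNCHRONIZATION COST

**Theorem 1.** For every connected $G$ and fixed $\gamma\in(0,1)$,
$$\frac{\gamma\omega}{p}\le\liminf_{\eta\to0}\frac{c_G(\eta,\gamma)}{\lambda_\omega(1/\eta)}\le\limsup_{\eta\to0}\frac{c_G(\eta,\gamma)}{\lambda_\omega(1/\eta)}\le\frac{\gamma(\omega+2)}{p}.$$
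For reliable broadcast the same bounds hold with the factor $\gamma$ removed.

*Proof.* We prove the lower bound for fixed $\gamma$. The broadcast case follows by letting $\gamma\uparrow1$. Put
$$\beta=3+\Big\lceil M\log\frac1{(1-\theta_0)\delta}\Big\rceil\ge5,\qquad q=2^{-\beta}.$$
Let $\xi$ consist of all coins and all detector outputs in all slots, whether or not they are read. Given $\xi$, the states $S_0(t)$ are independent, and each is busy with probability at least $(1-\theta_0)\delta^M\ge q$. So for fixed $b$ and $\xi$, a protocol is a system in the following sense, with $Z_t=S_0(t)$.

A *system* has a graph of users, finitely many slots, and independent *gates* $Z_t\in\{0,1\}$. Each gate is closed (equal to 0) with probability at least $q$. A user's action is a deterministic function of the slot and of the packets it has received, with their times. It may stay inactive, listen, send a packet, or send a blank (when its detector says "busy"). A *delivery* occurs in slot $t$ if $Z_t=1$, exactly one user sends, its packet is not blank, and some neighbor listens. The listening neighbors are the *receivers*.

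Suppose that a run has deliveries in slots $t_1<\dots<t_k$, and set $t_0=0$. Its *truncation* $\rho_j$ is the run obtained by closing all gates after $t_j$. Let $L_j$ be the cost of $\rho_j$, and let $\Lambda=\max_jL_j$. We call $\rho_0$ the *silent run*. Let $K$ be the number of deliveries with at least $\omega-1$ receivers.

**Lemma 1.** Consider a system with clique number at most $\omega$, where $\omega\ge2$, and a gate sequence of positive probability. Let $w\ge\beta$ be an integer such that $\mathbb E[C\mid Z_1,\dots,Z_t]\le w$ for all $t\ge0$ along this sequence. Then
$$\lambda_\omega(\Lambda)\le K+\lambda_\omega(w)+2 .$$

*Proof.* See Appendix A. ∎

Apply the lemma with $w=\max(\beta,\lceil W\rceil)$, where $W$ is the maximum over $t$ of the martingale $\mathbb E[C\mid\xi,S_0(1),\dots,S_0(t)]$. Doob's inequality gives $\Pr(W>x)\le\mathbb EC/x$. Hence $\mathbb E\lambda_\omega(w)\le\mathbb E\lceil\log w\rceil\le\log(\beta+\mathbb EC)+3$.

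Let $J$ be the number of slots with at least $\omega$ active users. A delivery counted by $K$ requires such a slot. Given the past and the users' choices, it has probability at most $p$. Therefore every protocol satisfies
$$\frac p\omega\,\mathbb EC\ \ge\ p\,\mathbb EJ\ \ge\ \mathbb EK\ \ge\ \mathbb E\lambda_\omega(\Lambda)-\log(\beta+\mathbb EC)-5.\tag{3}$$

It remains to show that $\Lambda$ is large. Take $b=1$ and $\ell=\log(1/\eta)/(2\beta)$, so that $q^{-\ell}\eta=\sqrt\eta$. We bound the probabilities of two events.

*(i) Some truncation of cost at most $\ell$ ends in disagreement.* Fix $\xi$, and identify a run with its sequence of deliveries. Whether a given run $\rho$ is a truncation of the actual run depends only on the gates up to the last delivery of $\rho$. If it is one, and the gates are closed in all later slots where $\rho$ has an active user, then the actual run equals $\rho$. So if $\rho$ has cost at most $\ell$,
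$$\Pr(\rho\text{ is a truncation}\mid\xi)\le q^{-\ell}\Pr(\rho\text{ is the actual run}\mid\xi).$$
Sum over the disagreeing $\rho$ and average over $\xi$. Event (i) has probability at most $\sqrt\eta$.

*(ii) In the silent run, user 2 is active in at most $\ell$ slots and outputs 1.* This event depends on $\xi$ but not on $b$. When it holds and $b=0$, user 2 receives nothing, and so outputs 1, with conditional probability at least $q^\ell$. Hence event (ii) also has probability at most $\sqrt\eta$.

Suppose that all users output 1, that $\Lambda\le\ell$, and that (i) fails. The sender of the $j$th delivery receives the same packets in $\rho_j$ and $\rho_{j-1}$, so it gives the same output in both. Descending from $j=k$, all users output 1 in every truncation, and (ii) holds. Consequently
$$\Pr(\Lambda>\ell)\ge\gamma-2\sqrt\eta.\tag{4}$$
By (2), $\lambda_\omega(\ell)\ge\lambda_\omega(1/\eta)-2$ for small $\eta$. The lower bound now follows from (3) and (4).

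For the upper bound, the users toss a shared coin. With probability $\gamma/(1-\eta)$ they run the broadcast protocol of Sec. V, and otherwise they stay inactive. A user outputs 1 only if the protocol was run and it has learned that $b=1$. Theorem 2 gives the stated cost. ∎

## V. THE ORDER-OPTIMAL PROTOCOL

The protocol first relays the message through the network, so that only the last sender remains unsure. That user must be prepared to wait for a long time, which we call its *stay*. A second user of a clique tries to release it and thereby becomes unsure itself, but with a much shorter stay.

The other members of the clique see whether this attempt succeeds, because the channel state is common. If it fails, they take over with one member fewer. The better this fallback is, the shorter the second user's stay can be. This is how each additional member gains one level of the hierarchy.

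Fix a clique $Q$ of size $\omega$. Fix a walk $v_0=1,v_1,\dots,v_r$ that ends in $Q$, such that every user other than 1 is adjacent to some $v_j$. If $G$ is complete, take $r=0$. For $\eta\le1/2$ set
$$a=\lceil3/p\rceil,\qquad h_0=(r+1)\Big\lceil\log\frac{r+1}{\eta}\Big\rceil,$$
so that $(1-p)^a\le1/8$. Time is divided into frames. A frame has *relay slots* $0,\dots,r$ and two *handshake slots*, called even and odd. The protocol is given in Fig. 1.

> **Stage 1 (relay), in frames $1,\dots,ah_0$.**
>
> 1. User $v_0$ sends the message in relay slot 0 of every frame. For $j\ge1$, $v_j$ listens in relay slot $j-1$ until it receives a packet there. From the next frame on, it sends the message in relay slot $j$.
> 2. For $j<r$, $v_j$ also listens in relay slot $j+1$. When it receives a packet there, it stops this listening and stops sending in slot $j$.
> 3. Every user other than 1 listens in the relay slot of one adjacent $v_j$ until it receives a packet there. Every user of $Q\setminus\{v_r\}$ does the same in relay slot $r$.
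>
> The stay of $v_r$ consists of frames $1,\dots,a\omega h_0$ and has number 0. During it, $v_r$ listens in the odd handshake slot.
>
> **Stage 2 (release).** A state $(U,x,h,s)$ consists of a set $U\subseteq Q$, a waiting user $x\in U$, a budget $h$, and the number $s$ of the stay of $x$. The state $(Q,v_r,h_0,0)$ begins in the frame after the first delivery in relay slot $r$.
>
> 1. If $|U|=1$ or $h=1$, the users of $U\setminus\{x\}$ stop and $x$ completes its stay.
> 2. Otherwise the lowest-indexed $y\in U\setminus\{x\}$ takes a *turn* with budget $h'=\lambda_{|U|-1}(h)$. It begins a stay of $a\omega h'$ frames with number $s+1$, during which it listens in the handshake slot of parity $s$. In the first $ah'$ frames it sends $(U,x,y,\,s+1\bmod4)$ in the other handshake slot. The users of $U\setminus\{x,y\}$ listen to it until the turn ends.
> 3. The turn ends at the first delivery of this packet, and state $(U,y,h',s+1)$ begins in the next frame. If there is no delivery in $ah'$ frames, the turn fails. Then $y$ completes its stay alone, and state $(U\setminus\{y\},x,h,s)$ begins.
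> 4. A user in a stay with number $u$ accepts only a packet that names it as the waiting user and carries $u+1\bmod4$. It then ends the sending and listening of that stay and joins the new state.

*Fig. 1. The broadcast protocol.*

Stage 2 packets have $O(M)$ bits, whatever the value of $\eta$.

**Theorem 2.** With probability at least $1-\eta$, the protocol gives the message to all users. Its expected cost is at most
$$\frac{\omega+2}{p}\,\lambda_\omega(h_0)+O\!\Big(\frac{M(r+1)^2}{p}\Big),$$
with an absolute implied constant. For fixed $G$ and $p$, it always ends within $O(\log(1/\eta))$ slots.

*Proof.* Let $\tau$ be the frame of the first delivery in relay slot $r$. Apart from the cutoff, $\tau$ is a sum of $r+1$ geometric variables of parameter $p$. Hence
$$\Pr(\tau>ah_0)\le(r+1)8^{-h_0/(r+1)}\le\eta.$$
If $\tau\le ah_0$, then after frame $\tau$ every user has the message, and the only Stage 1 activity left is that of $v_r$ in its stay. The expected cost up to frame $\min(\tau,ah_0)$ is at most $M(r+3)(r+1)/p$. A failure adds at most $a\omega h_0$ to the cost, and $\eta h_0\le(r+1)^2$.

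In Stage 2 the following holds at the start of every state: *all users of $U\setminus\{x\}$ know the state, and $x$ has at least $a(|U|-1)h$ frames of its stay left.*

This is true initially. Since $h'\le\lceil\log h\rceil<h$, user $x$ listens throughout the turn of $y$. User $y$ is alone in its slot, because $x$ sends in a different slot and all other earlier senders have finished sending or been released. So the first delivery reaches all of $U\setminus\{y\}$ at once. They can all compute the new state, and $y$ has at least $a(\omega-1)h'$ frames left. If the turn fails, all of $U\setminus\{x,y\}$ know it, and $x$ has used at most $ah$ frames.

No packet is accepted wrongly. The repeated handshake packets of $x$ carry $s$, while $y$ waits for $s+2$. A user whose turn has failed is never named in the packet of a later turn. This proves the invariant.

Let $V(m,h)$ be the largest expected remaining cost of the users of $U$, over states with $|U|=m$ and budget $h$. If $m=1$ or $h=1$, then $V(m,h)\le2a\omega h$. Otherwise a turn lasts at most $1/p$ frames in expectation, costs at most $m+2$ per frame, and fails with probability at most $8^{-h'}$. Thus
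$$V(m,h)\le\frac{m+2}p+V(m,h')+8^{-h'}\big(a\omega h'+V(m-1,h)\big),\qquad h'=\lambda_{m-1}(h).$$
Put $u_0=h$ and $u_i=\lambda_{m-1}(u_{i-1})$. By (2), this sequence decreases strictly to 1 in $k=\lambda_m(h)$ steps. Unrolling gives
$$V(m,h)\le\frac{(m+2)k}{p}+2a\omega+\sum_{i=1}^k8^{-u_i}\big(a\omega u_i+V(m-1,u_{i-1})\big).\tag{5}$$
We show by induction on $m\in\{2,\dots,\omega\}$ that the sum is at most $a\omega$, so that
$$V(m,h)\le(m+2)\lambda_m(h)/p+3a\omega.\tag{6}$$

- For $m=2$ we have $u_{i-1}\le2^{u_i}$. The sum is at most $3a\omega\sum_{u\ge1}4^{-u}=a\omega$.
- For $m\ge3$, induction gives $V(m-1,u_{i-1})\le(m+1)u_i/p+3a\omega\le a\omega(u_i+3)$. The sum is at most $a\omega\sum_{u\ge1}8^{-u}(2u+3)=\tfrac{37}{49}a\omega$.

Taking $m=\omega$ and $h=h_0$ proves the cost bound.

Finally, every turn lies within the stay of the current waiting user. The budgets of successive waiting users decrease strictly, and the second is at most $\lceil\log h_0\rceil$. They therefore sum to $O(h_0)$. No stay exceeds $a\omega h_0$ frames, so the bound on the duration follows. ∎

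Both (3) and Theorem 2 are explicit in the network, so we can also optimize over it.

**Corollary 1.** Fix $\theta_0,\epsilon,\delta$ and $\gamma\in(0,1)$. The infimum of $c_G(\eta,\gamma)$ over all connected $G$ with at least two users is $\Theta(\alpha(1/\eta))$.

*Proof.* Let $m=\alpha(1/\eta)$. Since $A_{j+1}(3)=A_j(4)>A_j(3)$, we have $A_{m+1}(3)\ge m$. Hence $A_{m+1}(4)\ge A_m(m)\ge1/\eta$. On the complete graph with $m+1$ users we thus have $\lambda_\omega(h_0)\le4$, and Theorem 2 gives cost $O(m)$.

Conversely, suppose that a protocol on some graph has cost $x$, and let $\eta$ be small. For each user other than 1, the probability of never listening and outputting 1 does not depend on $b$, so it is at most $\eta$. Hence $x\ge(\gamma-\eta)(M-1)$, and $M,\omega,\beta$ are all $O(x)$. By (3) and (4), $\lambda_\omega(\ell)=O(x)$. So $\ell\le A_j(j)$ for some $j=O(x)$ with $j\ge2\beta$. By (1), $1/\eta=2^{2\beta\ell}\le A_j(2j+1)$, which gives $\alpha(1/\eta)\le2j+1=O(x)$. ∎

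The hierarchy depends on both the miss detections and the common channel state.

**Proposition 1.** Fix a connected $G$ and $\gamma\in(0,1)$.

(a) If $\delta=0$, or if each success is acknowledged to its sender for free and without error, the synchronization cost is $O(1)$.

(b) Suppose instead that each user has its own independent state of channel 0, with idle probability $\theta_0$. It senses that state, and that state decides whether it receives a transmitted packet. Then the cost is $\Theta(\log^*(1/\eta))$, whatever the clique number.

*Proof.* (a) Every $v_j$ recognizes its own first success and stops. Stage 2 and the stay of $v_r$ are omitted.

(b) For the upper bound, run the two-user protocol along the edges of a spanning tree, with error $\eta/M$ on each. Each packet has one listener, so no common state is needed.

For the lower bound, index the gates by (slot, user) in lexicographic order, and truncate after each single reception. All gates of a slot are closed with probability at least $q$, by the choice of $\beta$. Step 1 of Appendix A then applies with a single receiver, closing all remaining gates of the slots in which another user is active. The case $\omega=2$ of Step 3 gives $\lambda_2(\Lambda)\le C+\lambda_2(w)+2$. The proof of (4) is unchanged, and taking expectations as in (3) finishes the proof. ∎

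## VI. EXTENSION TO DECENTRALIZED BANDITS

We now add $N$ data channels with Bernoulli states. The states are independent over channels and slots, and independent of channel 0. In each slot, a user that is not on channel 0 may choose one data channel, sense it, and transmit if it appears idle. It earns one unit if it transmits, the channel is idle, and no other user chose that channel. It observes only its detector output.

The regret $R_T(\Theta)$ is the expected loss over $T$ slots relative to the best fixed assignment under the means $\Theta$. Policies may depend on $T$. A policy is *uniformly good* if $R_T(\Theta)=o(T^c)$ for all $c>0$ and all $\Theta$.

The regret is the expected sum of the nonnegative losses of the joint actions chosen. Every suboptimal joint action loses at least some $\Delta(\Theta)>0$. We include the detector outputs of the data channels in $\xi$, so that (3) holds for every policy.

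### A. Regret with One Informed User

Let the states be common to all users, with means $\Theta\in(0,1)^N$ ordered as $\theta_{\sigma(1)}\ge\dots\ge\theta_{\sigma(N)}$. User 1 knows $\Theta$. The others may learn by sensing or by listening. As in [1], one packet can hold a channel assignment. Define
$$D(\Theta)=\frac{\theta_{\sigma(M-\omega+1)}+\dots+\theta_{\sigma(M)}}{\theta_0}.$$

**Theorem 3.** Let $N\ge M+2$. There is a policy with $R_T(\Theta)\le2D(\Theta)\lambda_\omega(T)+O(1)$ for all $\Theta$. Every uniformly good policy satisfies
$$\liminf_{T\to\infty}\frac{R_T(\Theta)}{\lambda_\omega(T)}\ge D(\Theta)$$
at every $\Theta$ with $\theta_{\sigma(M)}>\theta_{\sigma(M+1)}$.

*Proof.* User 1 broadcasts, with $\eta=1/T$, an assignment of the $M$ best channels in which $Q$ gets the worst $\omega$ of them. A user that knows the assignment uses its channel whenever it is not on channel 0. Other users stay off the data channels.

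The frames up to $\tau$ and the failure event contribute $O(1)$ to the regret. By the derivation of (5) and (6), the turns with $U=Q$ last at most $\lambda_\omega(h_0)/p$ frames in expectation, and the rest of Stage 2 has expected cost at most $3a\omega$. In a frame of such a turn, each member of $Q$ misses at most two data slots, for a total loss of at most $2pD(\Theta)$. This proves the upper bound.

For the lower bound we may restrict to a subsequence on which $R_T(\Theta)=O(\lambda_\omega(T))$. Then $\mathbb EC\le MR_T(\Theta)/\Delta(\Theta)=O(\lambda_\omega(T))$. A slot with at least $\omega$ active users loses at least $pD(\Theta)$, so (3) gives
$$R_T(\Theta)\ge D(\Theta)\,\mathbb E\lambda_\omega(L_0)-o(\lambda_\omega(T)).$$
Put $\ell=(\log\log T)/(4\beta)$. By (2), it suffices to prove that $\Pr(L_0\le\ell)\to0$. Let $X$ be the number of suboptimal slots in the silent run, and put $g=\sqrt{\log T}$.

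*The case $X>g$.* Given $\xi$, the silent run occurs with probability at least $q^{L_0}$. So
$$R_T(\Theta)\ge\Delta(\Theta)\,g\,q^\ell\,\Pr(L_0\le\ell,\ X>g).$$
Since $gq^\ell=(\log T)^{1/4}$, this probability tends to zero.

*The case $X\le g$.* Let $E$ be the event that, in all but at most $g$ slots of the silent run, users $2,\dots,M$ occupy distinct channels among the $M$ best of $\Theta$. It contains $\{X\le g\}$. It is determined by the coins and the detector outputs that these users read, and does not involve the input of user 1.

Form $\Theta'$ by raising the means of two channels outside the best $M$ to values in $(\theta_{\sigma(1)},1)$. The law of the outputs read by users $2,\dots,M$ changes only in slots where one of them senses a raised channel. In such a slot the likelihood ratio is at least a constant $\kappa\in(0,1)$. Hence $\Pr_{\Theta'}(E)\ge\kappa^g\Pr_\Theta(E)$.

On $E$ these users listen in at most $g$ slots. With conditional probability at least $q^g$ they receive nothing and act as in the silent run. At most one raised channel is then used in each of at least $T-g$ slots, whereas an optimal assignment for $\Theta'$ uses both. Thus
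$$R_T(\Theta')\ge\Delta(\Theta')(T-g)(q\kappa)^g\Pr\nolimits_\Theta(E)=T^{1-o(1)}\Pr\nolimits_\Theta(E).$$
Uniform goodness forces $\Pr_\Theta(E)\to0$. ∎

The order does not depend on knowing $T$. Restarting the policy in epochs of lengths $A_\omega(2^j)$, $j=0,1,\dots$, multiplies the leading term of the upper bound by at most 4.

### B. Control Overhead with No Informed User

Now let $N\ge M$, and let channel $n$ be idle for user $i$ with probability $\theta_{i,n}\in(0,1)$, independently across users. No user knows any of these means. Call $\Theta$ *regular* if it has a unique maximum-weight matching of users to channels. Call a regular $\Theta$ *coupled* if there are a user $i$ and a regular $\Theta'$ with the same $i$th row such that the two optimal matchings give $i$ different channels.

**Theorem 4.** There is a policy with $R_T(\Theta)=O(\log T)$ and $\mathbb EC=O(\lambda_\omega(T))$ at every regular $\Theta$. Conversely, suppose that a policy has regret $O(T^c)$ at every regular instance, for some $c<1$. Then at every coupled $\Theta$,
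$$\liminf_{T\to\infty}\frac{\mathbb EC}{\lambda_\omega(T)}\ge\frac\omega p.$$

*Proof.* The policy works in phases $j=1,2,\dots$. In phase $j$, each user senses each data channel $\lceil4^{j+1}\ln T/(1-\epsilon-\delta)^2\rceil$ times. The detector says "idle" with probability $\delta+(1-\epsilon-\delta)\theta_{i,n}$. The user solves for $\theta_{i,n}$ and rounds its estimate to the nearest multiple of $2^{-j}$ in $[0,1]$. By Hoeffding's inequality, the error exceeds $2^{-j}$ with probability at most $2T^{-2}$.

The users then broadcast their estimates in turn, one bit at a time. Each broadcast uses the protocol of Sec. V with $\eta=T^{-2}$, in a fixed window of $O(\log T)$ slots. If one matching leads all others in estimated weight by more than $2M2^{-j}$, the users adopt it for the remaining time.

Let $j^*$ be the first $j$ for which $4M2^{-j}$ is less than the true lead of the best matching. It does not depend on $T$. With probability $1-O(T^{-2})$, no estimate or broadcast fails in the first $j^*$ phases, and the best matching is adopted by then. These phases take $O(\log T)$ slots and contain $O(1)$ broadcasts, each of expected cost $O(\lambda_\omega(T))$. A failure adds at most $MT$ to the regret and to the cost. This proves the upper bounds.

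For the converse, take $i$ and $\Theta'$ as in the definition, and put $\ell=\sqrt{\log T}$. The behavior of user $i$ in the silent run has the same law under $\Theta$ and $\Theta'$. Let $E$ be the event that it is active in at most $\ell$ slots of that run. On $E$, it follows this behavior with conditional probability at least $q^\ell$. For at least one of the two instances, this behavior misses its optimal channel in at least half of the slots. Therefore
$$R_T(\Theta)+R_T(\Theta')\ge\min\{\Delta(\Theta),\Delta(\Theta')\}\,\frac T2\,q^\ell\,\Pr(E).$$
Hence $\Pr(E)\to0$ and $\Pr(L_0>\ell)\to1$. The claim follows from (2) and (3). ∎

## VII. CONCLUSION

We determined the order of the cost of synchronization over an imperfectly sensed common channel, when acknowledgements are ordinary packets and listening is costly. It is unbounded as the error probability vanishes, and its level in the inverse Ackermann hierarchy is the clique number of the network. The same order is the optimal regret in the informed-user problem of Sec. VI-A, and the optimal control overhead at the coupled instances of Sec. VI-B. The exact leading constant for broadcast, which lies between $\omega/p$ and $(\omega+2)/p$, remains open.

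## APPENDIX A. PROOF OF LEMMA 1

For any system, gate sequence and $w$ as in the lemma, put $x_j=\max(w,L_j,\dots,L_k)$. The cost $L_k$ of the actual run is at most $w$. So $x_k=w$, $k\le w$ and $\Lambda\le x_0$.

**Step 1: removing one delivery.** Let $B$ be the set of receivers of the $j$th delivery. We claim that
$$x_{j-1}\le x_j+L',\tag{7}$$
where $L'$ is the silent cost of some system on the graph induced by $B$ whose expected cost is at most $x_j2^{\beta x_j}$.

The users outside $B$ receive the same packets in $\rho_{j-1}$ and $\rho_j$, so they act identically in both. Let $I$ be the set of slots after $t_{j-1}$ in which one of them is active. Then $|I|\le L_j$.

Condition on the given gates up to $t_{j-1}$, and further on all gates in $I$ being closed. The second event has probability at least $q^{L_j}$. So the conditional expected cost is at most $wq^{-L_j}\le x_j2^{\beta x_j}$.

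Under this conditioning, induction on the slot shows that the users outside $B$ receive nothing more, and that after $t_{j-1}$ they are active only in $I$. They never affect a slot with an open gate. The users of $B$, with the slots after $t_{j-1}$ and the conditioned gates, therefore form a system of their own. Its silent run is the activity of $B$ in $\rho_{j-1}$ after $t_{j-1}$. All other activity in $\rho_{j-1}$ also occurs in $\rho_j$. Hence $L_{j-1}\le L_j+L'$, which proves (7).

The sender lies outside $B$ and is adjacent to all of $B$. So the clique number of $B$ is smaller than that of the whole graph.

**Step 2: bounding the silent cost.** We prove the following statement by induction on $m\ge1$.

> $(P_m)$ If a system has clique number at most $m$ and expected cost at most $w$, where $w\ge\beta$ is an integer, then its silent cost is at most $A_m(4w)$.

For $m=1$ there are no deliveries, so the silent cost equals the expected cost.

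Assume $(P_m)$. Suppose that the receivers of the $j$th delivery have clique number at most $m$, and write $x=x_j\ge\beta\ge5$. Then (7) and (1) give
$$x_{j-1}\le x+A_m\big(4x2^{x^2}\big)\le A_m\big(4x2^{x^2}+1\big)\le A_m\big(2^{2^x}\big)\le A_m^{(3)}(x).\tag{8}$$
The third inequality uses $4x+1\le2^x$ and $x^2+x\le2^x$ for $x\ge5$.

Now take a system with clique number at most $m+1$ and expected cost at most $w$. Choose the gate values one at a time, each with positive probability, so that the conditional expected cost never increases. Step 1 applies to this sequence, and (8) applies to each of its deliveries. Therefore
$$L_0\le A_m^{(3w)}(w)\le A_m^{(3w)}\big(A_{m+1}(w)\big)=A_{m+1}(4w).$$
This proves $(P_{m+1})$.

**Step 3: counting the large deliveries.** Return to the setting of the lemma and put $d=\omega-1$. We show that
$$x_0\le A_d^{(K+2)}(w).\tag{9}$$

*The case $\omega=2$.* Here $K=k$, and no set of receivers contains an edge. So (7) gives $x_{j-1}\le x_j+x_j2^{\beta x_j}\le2^{2\beta x_j}$. Since $4\beta\le2^{2\beta}$, the numbers $z_j=4\beta x_j$ satisfy $z_{j-1}\le2^{z_j}$. Also $z_k\le4w^2\le2^{2^w}$. This gives (9).

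*The case $\omega\ge3$.* We construct integers $y_j$ with $x_j\le A_d(y_j)$, starting from $y_k=w$.

- If the $j$th delivery has at most $\omega-2$ receivers, apply (8) with $m=d-1$. It gives $x_{j-1}\le A_{d-1}^{(3)}(A_d(y_j))=A_d(y_j+3)$. Take $y_{j-1}=y_j+3$.
- Otherwise apply (8) with $m=d$. Since $2^{2^{x_j}}\le A_{d-1}^{(2)}(A_d(y_j))=A_d(y_j+2)$, we may take $y_{j-1}=A_d(y_j+2)$.

The second case occurs $K$ times. Because $A_d(y)+c\le A_d(y+c)$ for integers $c\ge0$, all additions can be moved inside the iterates. So $y_0\le A_d^{(K)}(w+3k)\le A_d^{(K)}(4w)$. Since $4w\le A_d(w)$, (9) follows.

Finally $w\le A_\omega(\lambda_\omega(w))$, so (9) gives $\Lambda\le A_\omega(K+2+\lambda_\omega(w))$. ∎

## REFERENCES

[1] K. Liu, Q. Zhao, and B. Krishnamachari, "Distributed learning under imperfect sensing in cognitive radio networks," Tech. Rep. TR-10-01, UC Davis, 2010.

[2] E. A. Akkoyunlu, K. Ekanadham, and R. V. Huber, "Some constraints and tradeoffs in the design of network communications," *SOSP*, 1975.

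[3] J. Gray, "Notes on data base operating systems," in *Operating Systems: An Advanced Course*, Springer, 1978.

[4] R. Koo and S. Toueg, "Effects of message loss on distributed termination," Tech. Rep. 87-823, Cornell University, 1987.

[5] G. Varghese and N. Lynch, "A tradeoff between safety and liveness for randomized coordinated attack," *Information and Computation*, 1996.

[6] P. Fraigniaud, B. Patt-Shamir, and S. Rajsbaum, "Coordination through stochastic channels," *DISC*, 2025.

[7] F. Chu and J. Halpern, "A decision-theoretic approach to reliable message delivery," *Distributed Computing*, 2001.

[8] K. Censor-Hillel, B. Haeupler, D. E. Hershkowitz, and G. Zuzic, "Broadcasting in noisy radio networks," *PODC*, 2017.

[9] Y.-J. Chang, T. Kopelowitz, S. Pettie, R. Wang, and W. Zhan, "Exponential separations in the energy complexity of leader election," *STOC*, 2017.

[10] K. Bartlett, R. Scantlebury, and P. Wilkinson, "A note on reliable full-duplex transmission over half-duplex links," *Communications of the ACM*, 1969.

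[11] K. Liu and Q. Zhao, "Distributed learning in multi-armed bandit with multiple players," *IEEE Transactions on Signal Processing*, 2010.

[12] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[13] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," *AISTATS*, 2020.

[14] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," *COLT*, 2022.

[15] Y. Gai, B. Krishnamachari, and R. Jain, "Learning multiuser channel allocations in cognitive radio networks: A combinatorial multi-armed bandit formulation," *IEEE DySPAN*, 2010.

[16] D. Kalathil, N. Nayyar, and R. Jain, "Decentralized learning for multiplayer multiarmed bandits," *IEEE Transactions on Information Theory*, 2014.

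[17] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.
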